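\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\pf}{{\em Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\tr}{\operatorname{tr}}

\title{The sharp decay rate for inverses of B-spline Gram matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gram matrix of the B-splines of order $k\ge2$ in $L^2[a,b]$ is a band
matrix. Its inverse is a Green matrix, which is known to decay exponentially
away from the diagonal at a rate independent of the knots. We prove that the
best knot-independent rate is exactly $1-1/k$. The constant in our bound is
$4^k$ times a polynomial in $k$, and the base $4$ cannot be lowered.

Instead of deducing the rate from a condition number, we estimate the corner
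minors of the inverse. For each number of knots we find the exact supremum of
these minors, suitably normalized. The main tool is the log-concavity of the
determinants $\det[(\theta_i-u_j)_+^p]$ in the integer exponent $p$.
\end{abstract}

\section{Introduction}

Two general facts are known about the inverse of a band matrix. By the Asplund
theorem \cite{Asplund} it is a Green matrix, so its off-diagonal blocks have
low rank. By the theorems of Demko \cite{Demko} and of Demko, Moss and Smith
\cite{DMS} its entries decay exponentially, at a rate controlled by the
bandwidth and the condition number. Boito and Eidelman \cite{BE} give
algorithms for the generators of this Green matrix. They observe that spectral
decay bounds may be pessimistic, and they propose to look for tight bounds in
the rank structure.

A natural test for this proposal is the family of matrices that motivated
\cite{Demko}. Let $B_1,\dots,B_N$ be the B-splines of order $k\ge2$ (degree
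$k-1$) with knots $t_1\le\dots\le t_{N+k}$ on an interval $[a,b]$, and let
$A(i,j)=\int_a^bB_iB_j\,dx$. The matrix $A^{-1}$ determines the orthogonal
projector $P$ onto the spline space. De Boor conjectured \cite{dB73}, and
Shadrin proved \cite{Shadrin}, that the $L^\infty$-norm of $P$ is bounded
independently of the knots. A shorter proof is given in \cite{Golitschek}.
Building on Shadrin's theorem and on work of Ciesielski \cite{Ciesielski},
Passenbrunner and Shadrin \cite{PS} showed that
\begin{equation}\label{ps}
|A^{-1}(i,j)|\le C\,\gamma^{|i-j|}/h_{ij}.
\end{equation}
Here $C$ and $\gamma<1$ depend only on $k$, and $h_{ij}$ is the length of the
longest knot interval in the convex hull of the supports of $B_i$ and $B_j$.
The orders $2$ and $3$ had been treated in \cite{Pas12}. Estimate (\ref{ps})
underlies the almost everywhere convergence of spline projections \cite{PS}
and the unconditionality of orthogonal spline systems \cite{Pas14}.

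The rate $\gamma$ in \cite{PS} comes from Demko's theorem. The condition
numbers that enter there grow exponentially with $k$, so this route gives a
value of $1-\gamma$ that is exponentially small. To our knowledge, the best
value of $\gamma$ for general $k$ has not been determined in the literature.

We show that it is
$$
q=1-\frac1k .
$$
Our main result, Theorem \ref{main}, states that for every $k\ge2$ and every
knot sequence with $k$-fold end knots,
\begin{equation}\label{intro}
|A^{-1}(i,j)|\le 300\,k^54^k\,\frac{q^{\,j-i}}{t_{j+k}-t_i},\qquad i\le j,
\end{equation}
and that neither $q$ nor the base $4$ can be replaced by a smaller number.
For the corner entry the constant is exact as well: the supremum of
$(b-a)|A^{-1}(1,N)|$ over all sequences with $n$ interior knots equals $kq^n$.
Theorem \ref{corner} gives the corresponding sharp bounds for the corner minors
of all orders $m<k$, and may be read as a quantitative form of the Asplund
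theorem for these matrices. For the off-diagonal blocks of $P$ we obtain a
mean-square bound with rate $q$ and constant $k$ (Theorem \ref{blocks}).
Shadrin's theorem is not used, and it follows from (\ref{intro}).

The knots that show sharpness are strongly graded. Knots of this kind are
familiar from the study of geometric meshes \cite{Hollig} and from the lower
bounds for $\|P\|_\infty$ in \cite{Shadrin,Foucart}. What we prove is that no
other knots give slower decay.

Section \ref{sec:background} fixes the notation and lists the classical results
that we need. Section \ref{sec:powers} proves the determinantal inequality
that produces the rate. In Section \ref{sec:corner} we apply it to the corner
of $A^{-1}$, and in Section \ref{sec:decay} we pass from the corner to
arbitrary entries. Section \ref{sec:examples} contains some explicit examples.

\section{B-splines, band and Green matrices}\label{sec:background}

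Throughout, $k\ge2$ and $q=1-1/k$. A {\it knot sequence} is a sequence
$$
a=t_1=\dots=t_k<t_{k+1}\le\dots\le t_N<t_{N+1}=\dots=t_{N+k}=b
$$
with $\ell_i:=t_{i+k}-t_i>0$ for $i=1,\dots,N$. It has $n=N-k$ interior knots.
The B-spline $B_i$ is nonnegative with support $[t_i,t_{i+k}]$, and
$\sum_iB_i=1$ on $[a,b]$. We denote by $S$ the span of the $B_i$, and by
$\lambda_i(g)$ the coefficient of $B_i$ in $g\in S$. The orthogonal projector
$P$ of $L^2[a,b]$ onto $S$ has the kernel
$$
K(x,y)=\sum_{i,j=1}^NA^{-1}(i,j)B_i(x)B_j(y),\qquad
A(i,j)=\int_a^bB_iB_j\,dx .
$$
Since $A(i,j)=0$ for $|i-j|>k-1$, the Asplund theorem gives
\begin{equation}\label{green}
{\rm rank}\,A^{-1}(1:i+k-2,\;i:N)\le k-1,\qquad i=1,\dots,N-k+1.
\end{equation}

For an interval $I\subset[a,b]$, let $S_I$ be the restriction of $S$ to $I$.
This is the space of splines of order $k$ on $I$ whose interior knots are the
$t_i$ inside $I$. The B-splines whose supports meet the interior of $I$ form a
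basis of $S_I$. We write $A_I$ for their Gram matrix in $L^2(I)$, keeping the
original indices, and $K_I$ for the kernel of the orthogonal projector of
$L^2(I)$ onto $S_I$.

A matrix is {\it totally nonnegative} (TN) if all its minors are nonnegative.
Let $E={\rm diag}(1,-1,1,\dots)$. We use the following known facts.

\begin{enumerate}
\item[(F1)] A product of TN matrices is TN. If $M$ is TN and invertible, then
$EM^{-1}E$ is TN. The eigenvalues of a square TN matrix are real and
nonnegative \cite{GK,Pinkus}.

\item[(F2)] The composition formula \cite{Karlin}:
$$
\det\Big[\int f_ig_j\Big]_{i,j=1}^r=
\int_{u_1<\dots<u_r}\det[f_i(u_l)]\,\det[g_j(u_l)]\,du .
$$

\item[(F3)] For increasing points $x_l$ the matrix $[B_i(x_l)]$ is TN
\cite{Karlin,dB76}.

\item[(F4)] The {\it blossom} of a polynomial $f$ of degree less than $k$ is
the symmetric multiaffine function $\hat f$ of $k-1$ variables with
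$\hat f(x,\dots,x)=f(x)$. If $f$ is any polynomial piece of $g\in S$ within
$[t_i,t_{i+k}]$, then $\lambda_i(g)=\hat f(t_{i+1},\dots,t_{i+k-1})$
\cite{Ramshaw}.

\item[(F5)] The $L^2$ condition number of the basis $(k/\ell_i)^{1/2}B_i$ is
at most $k2^k$ \cite{SS}. Explicitly, for every knot sequence,
$$
\sum_i\ell_i\,\lambda_i(g)^2\le\omega_k\int_a^bg^2\,dx,\qquad g\in S,\qquad
\omega_k:=k^34^k .
$$
\end{enumerate}

By (F2) and (F3) the matrix $A$ is TN, so that
\begin{equation}\label{checker}
(-1)^{i+j}A^{-1}(i,j)\ge0 .
\end{equation}

The B-splines, as elements of $L^2$, and their derivatives at $a$ and $b$
depend continuously on the interior knots. The upper bounds in Theorems
\ref{corner}, \ref{blocks} and \ref{main} therefore pass to the limit when
interior knots coalesce. In their proofs, and in the lemmas of Sections
\ref{sec:corner} and \ref{sec:decay}, {\it we assume that the interior knots
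are simple}.

\section{Determinants of truncated powers}\label{sec:powers}

Let $\theta_1<\dots<\theta_n$ and $u_1<\dots<u_n$ be real numbers with
$\theta_i\ne u_j$ for all $i,j$. For an integer $p\ge0$ set
$$
M_p=\big[(\theta_i-u_j)_+^p\big]_{i,j=1}^n,\qquad
D_p=D_p(\theta,u)=\det M_p ,
$$
where $x_+^p$ equals $x^p$ for $x>0$ and $0$ otherwise. The first lemma is
classical \cite{Karlin}.

\begin{lemma}\label{tn}
The matrix $M_p$ is TN. If $D_p>0$, then $D_{p+1}>0$.
\end{lemma}

\pf Each row of $M_0$ consists of ones followed by zeros, and the number of
ones does not decrease from row to row. Hence $D_0$ is $0$ or $1$. Subtracting
consecutive rows of $M_{p+1}$ we get, with $\theta_0=-\infty$,
$$
D_{p+1}(\theta,u)=(p+1)^n\int_{\theta_0}^{\theta_1}\!\!\cdots
\int_{\theta_{n-1}}^{\theta_n}D_p(x,u)\,dx_n\cdots dx_1 .
$$
By induction $D_p\ge0$. Every minor of $M_p$ is a determinant of the same
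type, so $M_p$ is TN. The second claim follows from the same formula, because
$D_p(x,u)$ is continuous at $x=\theta$. \eop

\begin{theorem}\label{logconcave}
For every integer $p\ge1$ we have $D_{p-1}D_{p+1}\le D_p^2$.
\end{theorem}

\pf We may assume that $D_{p-1}>0$. Then $M_{p-1}$, $M_p$ and $M_{p+1}$ are
invertible by Lemma \ref{tn}. Set
$$
T=M_p^{-1}M_{p+1}M_p^{-1}M_{p-1},\qquad \det T=D_{p-1}D_{p+1}/D_p^2 .
$$
We show that $T$ has trace $n$ and positive eigenvalues. The inequality
between the arithmetic and geometric means then gives $\det T\le1$.

1. {\it The trace.} Let $\Theta={\rm diag}(\theta_i)$ and $U={\rm diag}(u_j)$.
Then $M_{l+1}=\Theta M_l-M_lU$ for all $l\ge0$. Using this for $l=p$ and then
for $l=p-1$ we obtain
\begin{align*}
\tr T&=\tr(M_p^{-1}\Theta M_{p-1})-\tr(UM_p^{-1}M_{p-1})\\
&=\tr\big(M_p^{-1}(\Theta M_{p-1}-M_{p-1}U)\big)=n .
\end{align*}

2. {\it The eigenvalues.} The function $f(\theta,u)=(\theta-u)_+^{p+1}$ is
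smooth near each point $(\theta_i,u_j)$. The values of
$f,f_\theta,f_u,f_{\theta u}$ at these points form the matrices
$$
F=M_{p+1},\quad F_\theta=(p+1)M_p,\quad F_u=-(p+1)M_p,\quad
F_{\theta u}=-p(p+1)M_{p-1}.
$$
Consider the Schur complement $\Sigma=F_{\theta u}-F_\theta F^{-1}F_u$. For
index sets $I,J$ of the same size $r$ we have
\begin{equation}\label{confluent}
\det F\,\det\Sigma(I,J)=
\det\begin{pmatrix}F&F_u(:,J)\\F_\theta(I,:)&F_{\theta u}(I,J)\end{pmatrix}
=\lim_{\varepsilon\downarrow0}\varepsilon^{-2r}\det[f(\xi,\eta)] ,
\end{equation}
where $\xi$ runs through
$\theta_1,\dots,\theta_n,(\theta_i+\varepsilon)_{i\in I}$ and $\eta$ runs
through $u_1,\dots,u_n,(u_j+\varepsilon)_{j\in J}$. For small $\varepsilon$,
sorting these two lists takes $\sum_{i\in I}(n-i)$ and $\sum_{j\in J}(n-j)$
transpositions. After sorting, the last determinant in (\ref{confluent}) is
nonnegative by Lemma \ref{tn}. Since $\det F>0$, it follows that
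$$
(-1)^{\sum_{i\in I}i+\sum_{j\in J}j}\det\Sigma(I,J)\ge0 ,
$$
that is, $E\Sigma E$ is TN. By (F1) the product
$(EM_{p-1}^{-1}E)(E\Sigma E)$ is TN. This product is similar to
$$
M_{p-1}^{-1}\Sigma=(p+1)^2\,T^{-1}-p(p+1)I_n ,
$$
which therefore has real nonnegative eigenvalues. Thus the eigenvalues of
$T^{-1}$ are real and at least $p/(p+1)$, and those of $T$ are positive. \eop

\begin{cor}\label{spread}
For $m=1,\dots,k-1$ we have
$$
0\le D_{k-1+m}D_{k-1-m}\le D_{k-2+m}D_{k-m}.
$$
\end{cor}

\pf This is clear if $D_{k-1-m}=0$. Otherwise $D_p>0$ for all $p\ge k-1-m$,
and in this range the ratio $D_{p+1}/D_p$ does not increase with $p$. \eop

\section{The corner of the inverse}\label{sec:corner}

For $m=1,\dots,k-1$ define the $m\times m$ matrix
$$
H_m=\big[\partial_x^\alpha\partial_y^\beta K(a,b)\big]_{\alpha,\beta=0}^{m-1},
$$
and let $H_m^0$ be the same matrix when there are no interior knots. For
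$i\le k$, the B-spline $B_i$ vanishes to order exactly $i-1$ at $a$, while for
$i>k$ it vanishes near $a$. The same holds at $b$ in reverse order. Hence
$\det H_m$ is the corner minor $\det A^{-1}(1:m,N-m+1:N)$ multiplied by the
nonzero number $\pm\prod_{l=0}^{m-1}B_{l+1}^{(l)}(a)B_{N-l}^{(l)}(b)$. In
particular,
\begin{equation}\label{h1}
H_1=K(a,b)=A^{-1}(1,N),\qquad
H_1^0=\sum_{l=0}^{k-1}\frac{(-1)^l(2l+1)}{b-a}=\frac{(-1)^{k-1}k}{b-a},
\end{equation}
where the second formula comes from the expansion in Legendre polynomials.

\subsection{A formula for the corner minors}

Denote the interior knots by $\tau_1<\dots<\tau_n$, with $n\ge1$, and set
$\theta_i=(\tau_i-a)/(b-\tau_i)$. For $m=0,\dots,k-1$ put
$$
Z_m=\int_{0<u_1<\dots<u_n}D_{k-1+m}(\theta,u)\,D_{k-1-m}(\theta,u)\,du
$$
and
$$
\gamma_m=\frac{(k-1)!^2}{(k-1+m)!\,(k-1-m)!}=\prod_{l=1}^m\frac{k-l}{k+l-1}.
$$
Note that $\gamma_1=q$. By (F2) we have
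$Z_m=\det[\Gamma_m(\theta_i,\theta_j)]$, where
$$
\Gamma_m(\sigma,\theta)=
\int_0^\infty(\sigma-u)_+^{k-1+m}(\theta-u)_+^{k-1-m}\,du .
$$

\begin{lemma}\label{formula}
We have $Z_0>0$. For $m=1,\dots,k-1$ the matrix $H_m^0$ is invertible, and
\begin{equation}\label{ratio}
\frac{\det H_m}{\det H_m^0}=(-1)^{mn}\gamma_m^{\,n}\,\frac{Z_m}{Z_0}.
\end{equation}
\end{lemma}

\pf The statement is invariant under increasing affine changes of variable,
so let $[a,b]=[0,1]$. Let $P^0$ be the orthogonal projector onto the
polynomials of degree less than $k$, and let $K^0$ be its kernel. For $0<s<1$
and $0\le\beta<m$ set
$$
g_s(x)=(s-x)_+^{k-1},\qquad r_s=g_s-P^0g_s,\qquad
\phi_\beta(x)=\partial_y^\beta K^0(x,1),
$$
so that $H_m^0=[\phi_\beta^{(\alpha)}(0)]$. For a bounded function $\rho$ put
$V\rho(s)=\int_0^1g_s\rho\,dx$. This is $(k-1)!$ times the $k$-fold integral
of $\rho$ from $0$. Since $r_t$ is orthogonal to $P^0g_s$, and $g_s$ vanishes
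near $1$, we have
\begin{equation}\label{V}
Vr_t(s)=\langle r_s,r_t\rangle,\qquad
V\phi_\beta(s)=(P^0g_s)^{(\beta)}(1)=-r_s^{(\beta)}(1).
\end{equation}

1. {\it Invertibility of $H_m^0$.} As $s\to1$,
$$
V\rho(s)=\int_0^1(s-x)^{k-1}\rho(x)\,dx+O\big((1-s)^k\big).
$$
The integral vanishes for $\rho=r_t$, and for $\rho=\phi_\beta$ it is a
multiple of $(1-s)^{k-1-\beta}$. Thus $Vr_t$ and all the $V\phi_\beta$ vanish
to order at least $k-m$ at $1$. Suppose that $H_m^0c=0$ and let
$\rho=\sum c_\beta\phi_\beta$. Then $V\rho$ is a polynomial of degree less
than $2k$ that vanishes to order at least $k+m$ at $0$ and $k-m$ at $1$. Hence
$\rho=0$. The $\phi_\beta$ represent linearly independent functionals on the
polynomials of degree less than $k$, so $c=0$.

2. {\it Reduction to a determinant of order $n$.} The space $S$ is the
orthogonal sum of the polynomials of degree less than $k$ and the span of the
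linearly independent functions $r_{\tau_1},\dots,r_{\tau_n}$. Set
$$
G=[\langle r_{\tau_i},r_{\tau_j}\rangle],\qquad
R_0=[r_{\tau_i}^{(\alpha)}(0)],\qquad R_1=[r_{\tau_i}^{(\beta)}(1)],
$$
of sizes $n\times n$, $n\times m$ and $n\times m$. Then $G$ is positive
definite and $H_m=H_m^0+R_0^TG^{-1}R_1$. Therefore
\begin{equation}\label{sylv}
\frac{\det H_m}{\det H_m^0}=\frac{\det G_m}{\det G},\qquad
G_m:=G+R_1(H_m^0)^{-1}R_0^T .
\end{equation}
We also put $G_0=G$, and we allow $m=0$ in the rest of the proof.

3. {\it The entries of $G_m$.} Fix $t=\tau_j$. Let $c$ be the $j$-th column of
$(H_m^0)^{-1}R_0^T$ and let $\rho=r_t-\sum c_\beta\phi_\beta$. Then $\rho$
vanishes to order at least $m$ at $0$. By (\ref{V}) we have
$G_m(i,j)=\Phi(\tau_i)$ with $\Phi=V\rho$. The function $\Phi$ has the
following properties:
\begin{enumerate}
\item[(i)] $\Phi(s)-(-1)^k\frac{(k-1)!^2}{(2k-1)!}(t-s)_+^{2k-1}$ is a
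polynomial of degree less than $2k$;
\item[(ii)] $\Phi$ vanishes to order at least $k+m$ at $0$ and $k-m$ at $1$.
\end{enumerate}
Property (i) is checked by differentiating $k$ times. These properties
determine $\Phi$, since the difference of two such functions is a polynomial
of degree less than $2k$ with $2k$ zeros.

Now write $p=k-1+m$, $p'=k-1-m$, $\sigma=s/(1-s)$ and $\theta=t/(1-t)$. The
beta integral gives
$$
\Gamma_m(\sigma,\theta)=\int_0^\theta(\sigma-u)^p(\theta-u)^{p'}du
+(-1)^{k+m}\frac{p!\,p'!}{(2k-1)!}(\theta-\sigma)_+^{2k-1}.
$$
The first term is a polynomial of degree $p$ in $\sigma$. After multiplication
by $(1-s)^{2k-1}$ it becomes a polynomial in $s$ of degree less than $2k$
that is divisible by $(1-s)^{k-m}$. Moreover
$(1-s)(1-t)(\theta-\sigma)=t-s$, and the definition of $\Gamma_m$ shows that
$\Gamma_m(\sigma,\theta)=O(\sigma^{k+m})$ as $\sigma\to0$. Hence the function
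$$
(-1)^m\gamma_m\,(1-s)^{2k-1}(1-t)^{2k-1}\,\Gamma_m(\sigma,\theta)
$$
satisfies (i) and (ii), so it equals $\Phi(s)$. It follows that
$$
\det G_m=(-1)^{mn}\gamma_m^{\,n}\,Z_m\prod_{i=1}^n(1-\tau_i)^{4k-2}.
$$
For $m=0$ this gives $Z_0>0$. Together with (\ref{sylv}) it gives
(\ref{ratio}). \eop

\subsection{The sharp bounds}

\begin{theorem}\label{corner}
Let the knot sequence have $n$ interior knots, counted with multiplicity. Set
$\mu_0=1$ and $\mu_m=|\det H_m/\det H_m^0|$. Then
\begin{equation}\label{minors}
\mu_m\le\Big(\frac{k-m}{k+m-1}\Big)^n\mu_{m-1}\le\gamma_m^{\,n},\qquad
m=1,\dots,k-1 .
\end{equation}
In particular,
\begin{equation}\label{cornerbound}
|A^{-1}(1,N)|=|K(a,b)|\le\frac{k\,q^n}{b-a}.
\end{equation}
These bounds are sharp for every $k\ge2$ and every $n$. Namely, for the
interior knots
\begin{equation}\label{graded}
\tau_i=a+(b-a)\frac{R^i}{1+R^i},\qquad i=1,\dots,n,
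\end{equation}
we have $\mu_m\to\gamma_m^{\,n}$ as $R\to\infty$, for all $m=1,\dots,k-1$.
\end{theorem}

\pf The case $n=0$ is trivial. For $n\ge1$, integration of the inequality in
Corollary \ref{spread} gives $0\le Z_m\le Z_{m-1}$. So (\ref{minors}) follows
from Lemma \ref{formula}, and (\ref{cornerbound}) follows from (\ref{h1}).

For the knots (\ref{graded}) we have $\theta_i=R^i$. With $p=k-1+m$ and
$p'=k-1-m$,
$$
\Gamma_m(\theta,\theta)=\frac{\theta^{2k-1}}{2k-1},\qquad
0\le\Gamma_m(\sigma,\theta)\le\sigma^p\theta^{p'}\min(\sigma,\theta).
$$
Divide row $i$ of $[\Gamma_m(\theta_i,\theta_j)]$ by $\theta_i^{p+1/2}$ and
column $j$ by $\theta_j^{p'+1/2}$. The diagonal entries become $1/(2k-1)$, and
the other entries become at most $R^{-1/2}$. Hence
$Z_m/\prod_i\theta_i^{2k-1}\to(2k-1)^{-n}$ for every $m$, and
$Z_m/Z_0\to1$. \eop

{\bf Remark.} For $m=k$ the factor $(k-m)/(k+m-1)$ is zero. This agrees with
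(\ref{green}), by which the corner minor of order $k$ vanishes as soon as
$n\ge1$.

\section{The decay bounds}\label{sec:decay}

Inequality (\ref{cornerbound}) holds on every subinterval. Let $\nu(x,y)$ be
the number of knots in $(x,y)$, counted with multiplicity. Then
\begin{equation}\label{local}
|K_{[x,y]}(x,y)|\le\frac{k\,q^{\nu(x,y)}}{y-x},\qquad a\le x<y\le b .
\end{equation}
We now compare $K$ and $A^{-1}$ with these corner values.

\subsection{Moving an endpoint}

Differentiation of a kernel with respect to an endpoint of the interval is a
standard device in the theory of triangular factorization \cite{GohbergKrein}.
We need a version in which the dimension of the space may change.

\begin{lemma}\label{move}
Let $a\le c\le\alpha<d\le b$, and let $\lambda$ be a linear functional on
$S_{[\alpha,d]}$. For $x\in[c,\alpha]$ regard $\lambda$ as a functional on
$S_{[x,d]}$ by restriction. Let $f_x\in S_{[x,d]}$ represent it in $L^2[x,d]$,
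and set $Q(x)=\lambda(f_x)$. Then
$$
\int_c^\alpha f_c(x)^2\,dx\le Q(\alpha)-Q(c)=\int_c^\alpha f_x(x)^2\,dx .
$$
The mirror statement holds for the right endpoint.
\end{lemma}

\pf We have
\begin{equation}\label{var}
Q(x)=\max_{g\in S_{[c,d]}}\Big(2\lambda(g)-\int_x^dg^2\Big).
\end{equation}
Taking $x=\alpha$ and $g=f_c$ gives the inequality.

By (\ref{var}) the function $Q$ is a supremum of continuous nondecreasing
functions, so it is continuous from the left. While $x$ stays in an interval
$[t_l,t_{l+1})$, the basis of $S_{[x,d]}$ consists of the same B-splines. Let
$v(x)$ be the column of their values at $x$, and let $z$ be the column of the
values of $\lambda$ on them. Then $Q(x)=z^TA_{[x,d]}^{-1}z$ and
$\frac{d}{dx}A_{[x,d]}=-v(x)v(x)^T$. So on this interval $Q$ is continuously
differentiable, with
$$
Q'(x)=\big(v(x)^TA_{[x,d]}^{-1}z\big)^2=f_x(x)^2 .
$$
Hence $Q$ is continuous on $[c,\alpha]$, and integration gives the equality.
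\eop

The next lemma is a relative of the monotonicity of inverses of finite
sections of TN matrices \cite{BJP}. Here we shrink the interval of integration
instead of the matrix.

\begin{lemma}\label{cut}
Let $i\le j$ and $I=[t_i,t_{j+k}]$. Then
$|A^{-1}(i,j)|\le|A_I^{-1}(i,j)|$.
\end{lemma}

\pf Apply the equality of Lemma \ref{move} to $\lambda_i+\lambda_j$ and to
$\lambda_i-\lambda_j$, with $[c,d]=[a,b]$ and $\alpha=t_i$. Subtraction gives
$$
A_{[t_i,b]}^{-1}(i,j)-A^{-1}(i,j)=\int_a^{t_i}\xi_i(x)\xi_j(x)\,dx,\qquad
\xi(x)=A_{[x,b]}^{-1}v(x).
$$
The entries of $\xi(x)$ alternate weakly in sign. To see this, number the basis
of $S_{[x,b]}$ from $1$ to $r$. By Cramer's rule and the composition formula,
\begin{multline*}
(-1)^{l-1}\xi_l(x)\det A_{[x,b]}\\
=\int_{x<y_2<\dots<y_r<b}\det[v(x),v(y_2),\dots,v(y_r)]\,
\det[B_h(y_s)]_{h\ne l,\;2\le s\le r}\,dy ,
\end{multline*}
and this is nonnegative by (F3). Hence $(-1)^{i+j}\xi_i\xi_j\ge0$. The same
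argument moves the right endpoint from $b$ to $t_{j+k}$. With (\ref{checker})
we obtain
$$
0\le(-1)^{i+j}A^{-1}(i,j)\le(-1)^{i+j}A_{[t_i,b]}^{-1}(i,j)
\le(-1)^{i+j}A_I^{-1}(i,j),
$$
which completes the proof. \eop

\subsection{Off-diagonal blocks of the projector}

On every rectangle that contains the corner $(a,b)$ and avoids the diagonal,
the kernel $K$ obeys the bound (\ref{local}) in the mean square, with the same
constant.

\begin{theorem}\label{blocks}
For every knot sequence and all $a\le\alpha<\beta\le b$,
$$
\int_a^\alpha\!\!\int_\beta^bK(x,y)^2\,dy\,dx\le
k^2\int_a^\alpha\!\!\int_\beta^b\frac{q^{2\nu(x,y)}}{(y-x)^2}\,dy\,dx .
$$
\end{theorem}

\pf Let $y\in[\beta,b]$. Lemma \ref{move}, applied to evaluation at $y$, gives
$$
\int_a^\alpha K(x,y)^2\,dx\le\int_a^\alpha K_{[x,b]}(x,y)^2\,dx .
$$
Let $x\in[a,\alpha]$. The mirror statement on $[x,b]$, applied to evaluation
at $x$, gives
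$$
\int_\beta^bK_{[x,b]}(x,y)^2\,dy\le\int_\beta^bK_{[x,y]}(x,y)^2\,dy .
$$
Integrate the first inequality in $y$ and the second in $x$, and use
(\ref{local}). \eop

\subsection{Entries of the inverse}

To pass from the kernel to the matrix, we recover a B-spline coefficient from
a slightly shortened support.

\begin{lemma}\label{coef}
Let $J$ be one of the intervals $[t_i,t_i+q\ell_i]$ and
$[t_{i+k}-q\ell_i,t_{i+k}]$. Then
$$
\lambda_i(g)^2\le\frac{e^4\omega_k}{|J|}\int_Jg^2\,dx,\qquad g\in S .
$$
\end{lemma}

\pf By symmetry let $J=[c,d]$ with $c=t_i$. Let $f$ be the polynomial piece of
$g$ immediately to the right of $c$. By (F4) we have
$\lambda_i(g)=\hat f(t_{i+1},\dots,t_{i+k-1})$. The knots $z_1,\dots,z_r$ in
the interior of $J$ all occur among these arguments. Every other argument has
the form $(1-s)c+sd$ with $0\le s\le1/q$, and then
$|1-s|+s\le1+2/(k-1)$. Since $\hat f$ is multiaffine, $\lambda_i(g)$ is a
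linear combination of the numbers
$$
\hat f(\underbrace{c,\dots,c}_{l},z_1,\dots,z_r,
\underbrace{d,\dots,d}_{k-1-r-l}),\qquad l=0,\dots,k-1-r .
$$
The absolute values of the weights add up to at most
$(1+\frac2{k-1})^{k-1}<e^2$.

Consider the knot sequence on $J$ with $k$-fold end knots and interior knots
$z_1,\dots,z_r$. By (F4), each of the numbers above is a B-spline coefficient
of $g|_J$ for this sequence, and its B-spline has support $J$. By (F5) its
square is at most $\omega_k|J|^{-1}\int_Jg^2$. \eop

\begin{theorem}\label{main}
Let $k\ge2$, $q=1-1/k$ and $C_k=300\,k^54^k$. For every knot sequence,
\begin{equation}\label{mainbound}
|A^{-1}(i,j)|\le\frac{C_k\,q^{\,j-i}}{t_{j+k}-t_i},\qquad 1\le i\le j\le N .
\end{equation}
The rate is optimal: if an estimate
\begin{equation}\label{weak}
|A^{-1}(i,j)|\le C\gamma^{|i-j|}/\max(\ell_i,\ell_j)
\end{equation}
holds for all knot sequences of order $k$, with $C,\gamma>0$ depending only on
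$k$, then $\gamma\ge q$. Moreover $C\ge4^{k-1}/k$.
\end{theorem}

Note that (\ref{mainbound}) implies (\ref{ps}) and (\ref{weak}) with the same
constants, and that (\ref{ps}) implies (\ref{weak}) with $kC$ in place of $C$.
So $q$ is the best rate in all three estimates.

\medskip
\pf Put $L=t_{j+k}-t_i$ and
$$
J=[t_i,\,t_i+q\ell_i],\qquad J'=[t_{j+k}-q\ell_j,\,t_{j+k}],\qquad
\delta=L-q(\ell_i+\ell_j).
$$
We shall use the inequality $q^{-(k-1)}<e$.

1. {\it The case $\delta\ge L/(2k)$.} The intervals $J$ and $J'$ lie at the
two ends of $I=[t_i,t_{j+k}]$, at distance $\delta$ from each other. If
$j\ge i+k$, the knots $t_{i+k},\dots,t_j$ lie strictly between them. So in all
cases $\nu(x,y)\ge j-i-k+1$ on $J\times J'$. Theorem \ref{blocks} for the
space $S_I$ gives
$$
\|K_I\|_{L^2(J\times J')}\le(|J|\,|J'|)^{1/2}\,\frac{e\,k\,q^{\,j-i}}{\delta}.
$$
The number $A_I^{-1}(i,j)$ is obtained by applying $\lambda_i$ to $K_I$ in the
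first variable and $\lambda_j$ in the second. By Lemma \ref{coef}, these
functionals are represented by functions in $L^2(J)$ and $L^2(J')$ with
squared norms at most $e^4\omega_k/|J|$ and $e^4\omega_k/|J'|$. Using Lemma
\ref{cut} and the Cauchy--Schwarz inequality we get
$$
|A^{-1}(i,j)|\le|A_I^{-1}(i,j)|\le
e^5\omega_k\,\frac{k\,q^{\,j-i}}{\delta}\le
2e^5k^54^k\,\frac{q^{\,j-i}}{L},
$$
and $2e^5<300$.

2. {\it The case $\delta<L/(2k)$.} Now $\ell_i+\ell_j-L>L/(2k-2)$. The
supports of $B_i$ and $B_j$ overlap, so $j-i\le k-1$. From
$(L-\ell_i)(L-\ell_j)\ge0$ we get
$\ell_i\ell_j\ge L(\ell_i+\ell_j-L)>L^2/(2k)$. The matrix $A^{-1}$ is positive
definite, and $A^{-1}(l,l)\le\omega_k/\ell_l$ by (F5). Hence
$$
|A^{-1}(i,j)|\le\frac{\omega_k}{\sqrt{\ell_i\ell_j}}\le
e\sqrt{2k}\;\omega_k\,\frac{q^{\,j-i}}{L}.
$$
This completes the proof of (\ref{mainbound}).

3. {\it Optimality.} Assume (\ref{weak}) and take $[a,b]=[0,1]$. For the knots
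(\ref{graded}) with $R>1$ we have $\ell_1=\tau_1>1/2$. Letting $R\to\infty$ in
(\ref{weak}) with $i=1$, $j=N$, we obtain from Theorem \ref{corner} that
$kq^n\le2C\gamma^{n+k-1}$ for all $n\ge1$. Hence $\gamma\ge q$.

Next take $n=0$, so that the $B_i$ form the Bernstein basis and $\ell_i=1$.
The Legendre polynomial $g$ of degree $k-1$ on $[0,1]$ satisfies
$|\lambda_i(g)|=\binom{k-1}{i-1}$ and $\|g\|_2^2=1/(2k-1)$. Since
$A^{-1}(i,i)\ge\lambda_i(g)^2/\|g\|_2^2$, and the largest of these binomial
coefficients is at least $2^{k-1}/k$, we get $C\ge4^{k-1}/k$. \eop

Theorem \ref{main} also determines how fast a weight may vary if $P$ is to be
bounded in the weighted norms on all meshes.

\begin{cor}\label{weights}
For $i\le j$, $x\in(t_i,t_{i+1})$ and $y\in(t_j,t_{j+1})$ we have
\begin{equation}\label{kernel}
|K(x,y)|\le\frac{eC_k\,q^{\,j-i}}{t_{j+1}-t_i}.
\end{equation}
Let $w_k,\dots,w_N$ be positive numbers with
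$\varrho^{-1}\le w_{i+1}/w_i\le\varrho$, and let $w=w_i$ on $(t_i,t_{i+1})$.
If $1\le\varrho<k/(k-1)$, then
\begin{equation}\label{weighted}
\|wPf\|_p\le eC_k\,\frac{1+\varrho q}{1-\varrho q}\,\|wf\|_p,\qquad
1\le p\le\infty .
\end{equation}
If $\varrho>k/(k-1)$ and $p=\infty$, no such bound holds with a constant
depending only on $k$ and $\varrho$.
\end{cor}

\pf The value $K(x,y)$ is a convex combination of the entries $A^{-1}(i',j')$
with $i-k<i'\le i$ and $j-k<j'\le j$. For these indices
$|i'-j'|\ge j-i-k+1$, and the convex hull of the two supports contains
$[t_i,t_{j+1}]$. This gives (\ref{kernel}). Hence the integrals of
$w(x)|K(x,y)|/w(y)$ in either variable are at most
$eC_k\sum_{l\in\mathbb Z}(\varrho q)^{|l|}$, and (\ref{weighted}) follows from
the Schur test.

For the last claim take the knots (\ref{graded}) on $[0,1]$ with $R$ large,
and $w_i=\varrho^i$. On $[0,\tau_1]\supset[0,1/2]$ the function $K(1,\cdot)$
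is a polynomial of degree less than $k$ with $|K(1,0)|\ge kq^n/2$. Its
$L^1$-norm there is at least $c_kq^n$, where $c_k>0$ depends only on $k$. So
the weighted $L^\infty$-norm of $P$ is at least $c_k(\varrho q)^n$, which is
unbounded in $n$. \eop

For $\varrho=1$ and $p=\infty$, inequality (\ref{weighted}) is Shadrin's
theorem with an explicit constant. We make no claim that this constant is
close to optimal.

\section{Examples}\label{sec:examples}

{\bf Example 1.} With one interior knot, $Z_m=\theta_1^{2k-1}/(2k-1)$ does not
depend on $m$. Thus (\ref{minors}) and (\ref{cornerbound}) are equalities,
wherever the knot is placed.

\medskip
{\bf Example 2.} Let $k=2$, and let there be three knot intervals, of lengths
$h_1,h_2,h_3$ with sum $1$. Direct inversion of the tridiagonal matrix $A$
gives
$$
A^{-1}(1,4)=-\frac{2h_2}{4h_2+3h_1h_3}.
$$
The bound (\ref{cornerbound}) is $1/2$. It is approached exactly when the
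cross-ratio $h_1h_3/h_2$ tends to zero.

\medskip
{\bf Example 3.} For equally spaced knots on the line, $A$ is a Toeplitz
matrix. The decay rate of its inverse is the largest modulus of a zero of the
symbol inside the unit circle. For $k=2$ the relevant polynomial is
$z^2+4z+1$ and the rate is $2-\sqrt3\approx0.268$, while $q=1/2$. For $k=3$ it
is $z^4+26z^3+66z^2+26z+1$ and the rate is about $0.431$, while $q=2/3$. So
equally spaced knots are not the worst case.

\section{Conclusions and future work}

We have shown that the inverses of B-spline Gram matrices of order $k\ge2$
decay at the rate $1-1/k$ for arbitrary knots, and that no smaller rate holds
for all knots. The rate comes from an exact estimate of the corner minors of
the inverse, and the condition number of the basis affects only the constant.
For this family, the rank structure thus gives the tight decay rate that was
asked for in \cite{BE}.

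Two questions are left open. The power $k^5$ in (\ref{mainbound}) has not been
optimized, and Theorem \ref{blocks} suggests that the pointwise bound
(\ref{kernel}) may hold with a constant polynomial in $k$. Also, the minors of
order $m\ge2$ have been estimated only at the corner. Extending
(\ref{minors}) to all off-diagonal blocks would describe how their numerical
rank drops with the distance from the diagonal.

\end{document}
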